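# Overparameterization Is a Memory Budget: A Conservation Law for Continual Learning under Convex Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterization slows forgetting when a linear model is trained by gradient descent. We ask how much memory it provides in total, and whether another optimizer or parameterization could extract more. We study a stream of randomly rotated regression tasks with $n$ examples and $p$ features, each fitted by mirror descent. We prove an exact conservation law for general convex potentials, and use it to show that for well-conditioned potentials the total memory of past tasks is close to $p/n$ in a weighted time average. For coordinatewise potentials we compute the high-dimensional forgetting curve, prove that a steady state exists, and prove that in every steady state the area under the curve is exactly $p/n$. Implicit bias therefore sets only the shape of this curve. For diagonal linear networks in the rich regime, the shape is the Sparre Andersen power law $\binom{2k}{k}4^{-k}$, up to an error of order $n/p$. Started from zero, the same networks suffer two-task forgetting that grows at least like $\log(p/n)$.

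## 1. Introduction

A model that is trained on one task after another tends to lose the earlier ones. Regularization and replay methods were designed to prevent this. To know when such methods are needed, we must first know how much a model remembers without them.

Goldfarb and Hand (2023, 2025) studied this question for two regression tasks related by a random orthogonal transformation, an idealization of permuted-image benchmarks. They proved that gradient descent forgets little when $p/n$ is large. Gradient descent, however, is only one way to choose among the predictors that fit a task. Preconditioners, mirror maps and layered parameterizations choose differently, and for a single task this *implicit bias* can greatly change the number of examples required. One might hope that a good implicit bias also lets a model hold many more tasks.

We show that the total is fixed by overparameterization. Let $r_k$ be the fraction of a task's learned predictor that survives $k$ further tasks. When the latent dimension is small, the risk on that task is about $(1-r_k)^2R(0)$, where $R(0)$ is the risk of the zero predictor. Informally, our results are

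$$\sum_{k\ge0}r_k=\frac pn\qquad\text{whatever the implicit bias,}\tag{1}$$

$$r_k\approx\binom{2k}{k}4^{-k}\sim\frac1{\sqrt{\pi k}}\qquad\text{for rich diagonal networks in steady state,}\tag{2}$$

$$R_1(\beta_2)\gtrsim\log(p/n)\,R(0)\qquad\text{for rich diagonal networks started from zero.}\tag{3}$$

Here $R_1(\beta_2)$ is the risk on the first task after training on the second. Equation (1) holds in steady state, and in a weighted form along a general trajectory. Section 3 gives the hypotheses. Gradient descent spends its budget on the exponential curve $(1-n/p)^k$. By (2), a feature-learning model spends the same budget differently. It loses half of a task in one step and keeps a trace of it for about $(p/n)^2$ tasks. By (3), the two-task conclusion of Goldfarb and Hand depends on the implicit bias, and can be reversed within their own data model.

Exact many-task formulas are known for Euclidean learners, whose updates are affine maps (Lin et al., 2023; Karpel et al., 2026a). Beyond that case, Schliserman et al. (2026) study convergence on jointly realizable tasks, and Graldi et al. (2025) relate forgetting to feature learning through experiments and mean field theory. Anguita et al. (2026) analyze two-stage training of diagonal networks by the replica method. Closest in technique, Karpel et al. (2026b) use Gaussian comparison to derive a task-by-task scalar recursion for regularized continual classification in diagonal networks. Our Lemma 6 is a reduction of the same kind.

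Summing a memory curve is an idea from the study of recurrent networks and synapses (Jaeger, 2002; Ganguli et al., 2008; Lahiri and Ganguli, 2013). Benna and Fusi (2016) designed synapses with $k^{-1/2}$ decay. To our knowledge, the invariance (1) across nonlinear learning rules and the laws (2) and (3) are new.

Section 2 defines the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2. Latent Space Regression Model

### 2.1 Single-Task Latent Space Model

We use the model of Hastie et al. (2022) as adopted by Goldfarb and Hand (2025). An example is generated by

$$z\sim\mathcal N(0,I_d),\qquad x=Wz+\eta,\qquad y=z^\top\theta,$$

where $\eta\sim\mathcal N(0,I_p)$ is independent of $z$, $W^\top W=p\gamma I_d$ and $\theta\neq0$. The predictor $x\mapsto x^\top\beta$ has risk

$$R(\beta)=\|W^\top\beta-\theta\|^2+\|\beta\|^2 .$$

The training set $(X,y)$ has $n$ independent examples, with $2\le n<p$. We write $\hat\beta=X^\top(XX^\top)^{-1}y$ and $\rho=\|\hat\beta\|$.

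### 2.2 Many-Task Latent Space Model

Let $O_1,O_2,\dots$ be independent uniformly distributed orthogonal matrices. Task $t$ has data $(X_t,y)$ with $X_t=XO_t^\top$, and risk $R_t(\beta)=R(O_t^\top\beta)$. Its minimum norm solution is $a_t=O_t\hat\beta$. If $V_t$ is the row space of $X_t$, then its set of solutions is $a_t+V_t^\perp$.

A *potential* is a differentiable, strictly convex function $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=0$ and $\psi(\beta)/\|\beta\|\to\infty$ as $\|\beta\|\to\infty$. We write $\psi^*$ for its convex conjugate. The learner with implicit bias $\psi$ is

$$\beta_t=\arg\min_{X_t\beta=y}\ \psi(\beta)-\langle u_{t-1},\beta\rangle,\qquad u_t=\nabla\psi(\beta_t).\tag{4}$$

This is the interpolator reached by mirror descent on task $t$ from $\beta_{t-1}$ (Gunasekar et al., 2018). The dual step $g_t=u_t-u_{t-1}$ lies in $V_t$. Table 1 lists examples.

| Training method | $\nabla\psi(\beta)$ |
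|---|---|
| Gradient descent | $\beta$ |
| Gradient descent preconditioned by $H^{-1}$, $H\succ0$ | $H\beta$ |
| $\ell_q$ mirror descent, $1<q<\infty$ | $\operatorname{sign}(\beta_i)\lvert\beta_i\rvert^{q-1}$ |
| Gradient flow on a diagonal network of scale $\alpha$ | $\operatorname{arcsinh}(\beta_i/2\alpha^2)$ |

*Table 1: Learners of the form (4).*

The diagonal network is $\beta=w_+^2-w_-^2$, initialized with $w_+w_-=\alpha^2$ in each coordinate (Woodworth et al., 2020). Gradient flow on a loss $L(\beta)$ conserves $w_+w_-$. The variable $u=\log(w_+/w_-)$ obeys $\dot u=-4\nabla L(\beta)$, and $\beta=2\alpha^2\sinh u$. The limit $\alpha\to0$ is called the rich regime.

We define the *retention* of task $s$ at time $t\ge s$ by

$$r(s,t)=\langle\beta_t,a_s\rangle/\rho^2 .$$

Every learner has $r(s,s)=1$. The iterates depend on $O_s$ only through $(a_s,V_s)$. Given the data and all these pairs, the mean of $O_s^\top\beta_t$ is therefore $r(s,t)\hat\beta$. Thus $r(s,t)$ is the factor that multiplies the mean test prediction on task $s$.

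## 3. Main Result

We establish three statements:

- Total memory obeys an exact conservation law.
- In steady state, the area under the forgetting curve is the overparameterization ratio.
- Feature learning can turn exponential forgetting into power-law forgetting with the same area.

The first theorem holds at finite size for an arbitrary data set. Fix a window of tasks $I=\{t_0+1,\dots,t_1\}$ of length $T$, with $t_0\ge0$. For $t_0\le t\le t_1$, put

$$\bar a_t=\sum_{s=t_0+1}^ta_s,\qquad M_t=\sum_{s=t_0+1}^tr(s,t).$$

So $M_t$ is the total memory of the window's tasks at time $t$. Let $\omega_t=\langle g_t,a_t\rangle$ and $K=(p-1)/(n-1)$.

**Theorem 1 (Conservation of Memory).** *Fix any $X$ of rank $n$ and any $y\ne0$, and let $\beta_0=0$.*

*(a) For every potential,*

$$\sum_{t\in I}\mathbb E[\omega_t(M_t-K)]=\frac K{\rho^2}\sum_{t\in I}\mathbb E[\omega_t\langle a_t,\bar a_{t-1}\rangle]-(K-1)\,\mathbb E\langle u_{t_1},\bar a_{t_1}\rangle .\tag{5}$$

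*(b) Suppose $\psi$ is $1$-strongly convex and $\nabla\psi$ is $\chi$-Lipschitz. Let $g_t^0$ be the dual step that would be taken at time $t$ if the labels of task $t$ were zero. Then the weights $w_t=\langle g_t-g_t^0,a_t\rangle/\rho^2$ lie in $[1,\chi]$, and for a universal constant $C$,*

$$\left|\frac{\sum_{t\in I}\mathbb E[w_tM_t]}{\sum_{t\in I}\mathbb E[w_t]}-\frac pn\right|\le C\chi^4\,\frac pn\left(\sqrt{\frac p{nT}}+\sqrt{\frac Tp}\right).\tag{6}$$

*(c) If $\psi$ is quadratic, then $\sum_{t\ge s}\mathbb E\,r(s,t)=p/n$ for every $s$.*

For fixed $\chi$, the relative error in (6) is small whenever $p/n\ll T\ll p$, however late the window starts. Moreover, for any constant $m$, the distance $|m-p/n|$ is at most $\chi T^{-1}\sum_{t\in I}\mathbb E|M_t-m|$ plus the right side of (6). So if total memory settles at a level, that level is $p/n$. The potential may couple the coordinates in any way.

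For coordinatewise potentials we obtain the whole curve, with no assumption on conditioning.

**Assumption 1.** Let $p\to\infty$ with $n/p\to\delta\in(0,1)$, $d/n\to0$ and $p\gamma\to\infty$. Let $\psi(\beta)=\sum_i\psi_0(\sqrt p\,\beta_i/\rho)$ for a fixed even potential $\psi_0$ on $\mathbb R$. The initial values $\psi_0'(\sqrt p\,\beta_{0,i}/\rho)$ are independent copies of a variable $U_0\in L^2$, independent of the tasks.

The factor $\sqrt p/\rho$ fixes the unit of the weights, and we measure $\alpha^2$ in this unit. Let $\varphi=(\psi_0')^{-1}$, let $J_\kappa$ be the inverse of $v\mapsto v+\kappa\varphi(v)$, and let $\lambda=(1-\delta)/\delta$. With independent standard Gaussians $Z_t$, define

$$Y_t=U_{t-1}+\tau_tZ_t,\qquad U_t=J_{\kappa_t}(Y_t),\qquad B_t=\varphi(U_t),\qquad D_t=J_{\kappa_t}'(Y_t)\in[0,1].\tag{7}$$

The pair $(\kappa_t,\tau_t)$ is the unique positive solution (Lemma 5) of

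$$\mathbb E[1-D_t]=\delta,\qquad \delta\tau_t^2/\kappa_t^2=\mathbb EB_t^2+\lambda .\tag{8}$$

We call the law of $U_0$ a *steady state* if $U_1$ has the same law.

**Theorem 2 (Area under the Forgetting Curve).** *Under Assumption 1, the following hold.*

*(a) For fixed $s\le t$, we have $r(s,t)\to\bar r(s,t)$ and $R_s(\beta_t)/R(0)\to(1-\bar r(s,t))^2$ in probability, where*

$$\bar r(s,t)=\frac{\kappa_s}{\delta\kappa_t}\,\mathbb E\big[D_s\cdots D_{t-1}(1-D_t)\big].\tag{9}$$

*(b) For every initial law, $\bar r\ge0$ and $\sum_{t\ge s}(\kappa_t/\kappa_s)\,\bar r(s,t)\le1/\delta$.*

*(c) Every $\psi_0$ has a steady state. In every steady state, $r_k=\bar r(s,s+k)$ does not depend on $s$, is nonincreasing in $k$, and satisfies*

$$\sum_{k\ge0}r_k=\frac1\delta .$$

In steady state, the relative risk reduction summed over all past tasks is $\sum_k(2r_k-r_k^2)$. This lies between $1/\delta$ and $2/\delta$ for every $\psi_0$. Also, at most $1/(\delta\epsilon)$ tasks can have retention $\epsilon$ or more.

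**Theorem 3 (Forgetting in the Rich Regime).** *Consider the diagonal network under Assumption 1.*

*(a) For any choice of steady states, $r_k$ converges as $\alpha\to0$ to a limit $r_k^*$. We have $\sum_kr_k^*=1/\delta$ and*

$$\binom{2k}k4^{-k}-\frac\delta{1-\delta}\le r_k^*\le\binom{2k}k4^{-k}\qquad\text{for all }k\ge0 .$$

*(b) Let $\beta_0=0$. For all sufficiently small $\delta$ there is $\alpha_0>0$ such that, for each $\alpha<\alpha_0$, we have $R_1(\beta_1)/R(0)\to0$ in probability and*

$$\mathbb P\Big(R_1(\beta_2)\ge\tfrac12\log(1/\delta)\,R(0)\Big)\to1 .$$

To compare learners, take $\delta\le1/2$ and count the tasks with retention at least $\delta$. For gradient descent, (9) gives $r_k=(1-\delta)^k$, so the count is at most $1+\delta^{-1}\log(1/\delta)$. Since $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$ for $k\ge1$, the count in the rich limit is at least $\delta^{-2}/36$. By Theorem 2(c), no steady state has a count above $\delta^{-2}$. The rich regime is thus optimal for this criterion up to a constant factor.

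## 4. Discussion and Conclusion

The conservation law has a simple mechanism. Training on a task leaves a trace in the dual variable $u$. A later task pushes against that trace in proportion to how strongly it appears in the predictor $\beta$, and rotation invariance fixes the proportion (Lemma 4). A learner can display a memory strongly for a short time or faintly for a long time, but the total displayed is the same.

An explicit mechanism escapes the budget. Suppose a learner stores $a_1+\dots+a_t$, as in task arithmetic (Ilharco et al., 2023), and outputs the Euclidean projection of this sum onto the solutions of task $t$. It still interpolates, yet $\mathbb E\,r(s,t)=1-n/p$ for all $s<t$. The limit $p/n$ therefore comes from relying on implicit bias alone, and it marks the scale at which dedicated methods become necessary in this model.

Several questions remain open. We do not prove that (7) converges to a steady state from every initial law, so outside steady states and quadratic potentials our sum rules carry weights. Theorem 3 takes $p\to\infty$ before $\alpha\to0$. Our proofs use rotations and do not cover permutations. Finally, our predictors are linear in the input, and the training of fully connected networks is generally not of the form (4). It would be valuable to know what replaces (1) for them.

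## Appendix A

We use three classical facts.

- **Gordon's inequality** (Gordon, 1988; Thrampoulidis et al., 2015, Theorem 3). Let $H$ be a uniform subspace of $\mathbb R^N$ of codimension $k$, and let $S$ be a countable union of compact sets. For independent standard Gaussians $\xi\in\mathbb R^N$ and $\xi'\in\mathbb R^k$,
$$\mathbb P(S\cap H\ne\emptyset)\le2\,\mathbb P(\exists x\in S:\ \xi^\top x\ge\|\xi'\|\|x\|).$$
This is the min-max comparison for $\min_{x\in S}\max_{\|v\|=1}v^\top Gx$ with $H=\ker G$, at a threshold decreasing to zero, extended from compact sets by monotone convergence.
- **Poincaré–Miranda theorem.** A continuous map $(f_1,f_2)$ on a rectangle has a zero if each $f_i$ has opposite signs on the two sides perpendicular to axis $i$.
- **Sparre Andersen's theorem** (1954). A random walk with continuous symmetric steps is positive at times $1,\dots,k$ with probability $\binom{2k}k4^{-k}$.

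### A.1 The Conservation Law

**Lemma 4.** *For every potential, conditionally on the tasks before $t$,*

$$(K-1)\rho^2\,\mathbb E[g_t]=\mathbb E[\omega_t(Ka_t-\beta_t)] .$$

**Proof.** We integrate by parts on the orthogonal group. Drop the index $t$. There is a uniform orthogonal matrix $O=[o_1,\dots,o_p]$ with $a=\rho o_1$ and $V=\operatorname{span}(o_1,\dots,o_n)$. Define

$$F(O)=\min\{\psi(Ob)-\langle u_{t-1},Ob\rangle:\ b_1=\rho,\ b_2=\dots=b_n=0\}.$$

The minimizer $b=O^\top\beta$ is unique and bounded uniformly in $O$, so $F$ is $C^1$ by Danskin's theorem. For $j\ge2$, let $\partial_j$ be the derivative along $O\exp(\epsilon(e_je_1^\top-e_1e_j^\top))$. Then $\partial_jo_j=-o_1$ and

$$\partial_jF=\rho\langle g,o_j\rangle-\langle g,o_1\rangle\langle\beta,o_j\rangle .$$

Invariance of Haar measure gives $\mathbb E[\partial_j(Fo_j)]=0$. Hence $\mathbb E[(\partial_jF)o_j]=\mathbb E[Fo_1]$, which does not depend on $j$.

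For $2\le j\le n$ we have $\langle\beta,o_j\rangle=0$, and for $j>n$ we have $\langle g,o_j\rangle=0$. Averaging over each of these two ranges and using $\omega=\rho\langle g,o_1\rangle$ gives

$$\frac{\rho}{n-1}\,\mathbb E\Big[g-\frac{\omega a}{\rho^2}\Big]=-\frac1{\rho(p-n)}\,\mathbb E[\omega(\beta-a)].$$

Since $K-1=(p-n)/(n-1)$, this is the claim. ∎

**Proof of Theorem 1.** *(a)* We have

$$\langle u_t,\bar a_t\rangle-\langle u_{t-1},\bar a_{t-1}\rangle=\langle g_t,\bar a_{t-1}\rangle+\omega_t+\langle u_{t-1},a_t\rangle .$$

The last term has mean zero. Apply Lemma 4 to the first term, and use $\langle\beta_t,\bar a_{t-1}\rangle=\rho^2(M_t-1)$. The mean of the right side, multiplied by $K-1$, becomes

$$\mathbb E\big[\omega_t\big(K\langle a_t,\bar a_{t-1}\rangle/\rho^2+K-M_t\big)\big].$$

Summing over $t\in I$ proves (5).

*(b)* Replacing $\psi$ by $\psi(\rho\,\cdot)/\rho^2$, we may take $\rho=1$. In this proof let $\delta=n/p$, and let $P$ be the orthogonal projection onto $V_t$. For $b\in V_t$, define

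$$G(b)=\min_{P\beta=b}\ \psi(\beta)+\psi^*(u_{t-1})-\langle u_{t-1},\beta\rangle .$$

The conjugate of $G$ on $V_t$ is $g\mapsto\psi^*(u_{t-1}+g)-\psi^*(u_{t-1})$. So $G$ is $1$-strongly convex with $\chi$-Lipschitz gradient. Its minimum is $G(P\beta_{t-1})=0$, and $\nabla G(a_t)=g_t$, $\nabla G(0)=g_t^0$. It follows that $w_t\in[1,\chi]$.

**We first bound the iterates.** Put $\Phi_t=\psi^*(u_t)$. Then $\frac12\|\beta_t\|^2\le\Phi_t\le\frac\chi2\|\beta_t\|^2$ and $\|u_t\|^2\le2\chi\Phi_t$. With $e=\|a_t-P\beta_{t-1}\|$,

$$\Phi_t-\Phi_{t-1}=\omega_t-G(a_t)\le\chi e-e^2/2\le\chi^2-e^2/4 .$$

Let $\mathbb E'$ denote expectation given the earlier tasks. Then $\mathbb E'e^2=1+\delta\|\beta_{t-1}\|^2\ge2\delta\Phi_{t-1}/\chi$. Using $0\le\Phi_t\le\Phi_{t-1}+\chi^2$,

$$\mathbb E'\Phi_t^2\le(\Phi_{t-1}+\chi^2)\Big(\big(1-\tfrac\delta{2\chi}\big)\Phi_{t-1}+\chi^2\Big)\le\Big(\big(1-\tfrac\delta{4\chi}\big)\Phi_{t-1}+\chi^2\Big)^2 .$$

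By induction, $(\mathbb E\Phi_t^2)^{1/2}\le4\chi^3/\delta$. Therefore, for all $t$,

$$(\mathbb E\|\beta_t\|^4)^{1/2}\le8\chi^3/\delta,\qquad\mathbb E\|u_t\|^2\le8\chi^4/\delta .$$

**Next we bound the error terms.** Write $\omega_t=w_t+\varepsilon_t$ with $\varepsilon_t=\langle g_t^0,a_t\rangle$. Given the past and $V_t$, the vector $g_t^0$ is fixed and $a_t$ is uniform on the unit sphere of $V_t$. Also $\|g_t^0\|\le\chi\|P\beta_{t-1}\|$. Hence $\mathbb E\varepsilon_t=0$ and $\mathbb E\varepsilon_t^2\le8\chi^5/n$.

We also have $\mathbb E\|\bar a_t\|^4\le3T^2$, $\mathbb E\langle a_t,\bar a_{t-1}\rangle^2\le T/p$ and $K\le2/\delta$. Since $|M_t|\le\|\beta_t\|\|\bar a_t\|$, Hölder's inequality gives

$$|\mathbb E[\varepsilon_tM_t]|+K\,|\mathbb E[\omega_t\langle a_t,\bar a_{t-1}\rangle]|\le\frac{C\chi^4}\delta\sqrt{\frac Tp},\qquad K\,|\mathbb E\langle u_{t_1},\bar a_{t_1}\rangle|\le\frac{C\chi^2}\delta\sqrt{\frac T\delta}.$$

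Substitute these bounds into (5) and divide by $\sum_{t\in I}\mathbb Ew_t\ge T$. This gives (6) with $K$ in place of $p/n$ on the left. The difference $|K-p/n|\le2p/n^2$ is absorbed, because the bracket in (6) is at least $2n^{-1/4}$.

*(c)* If $\nabla\psi(\beta)=H\beta$, then $\beta_t=(I-Q_t)\beta_{t-1}+Q_ta_t$ with $Q_t=H^{-1}X_t^\top(X_tH^{-1}X_t^\top)^{-1}X_t$. The matrix $Q_t$ depends only on $V_t$ and vanishes on $V_t^\perp$. With $\bar Q=\mathbb EQ_t$, it follows that $\mathbb E[\beta_sa_s^\top]=\rho^2\bar Q/n$. Hence

$$\mathbb E\,r(s,s+k)=\operatorname{tr}\big((I-\bar Q)^k\bar Q\big)/n .$$

The matrix $H^{1/2}\bar QH^{-1/2}$ is the mean of the orthogonal projections onto $H^{-1/2}V_t$, so its eigenvalues lie in $(0,1]$. The geometric series sums to $p/n$. ∎

### A.2 The High-Dimensional Limit

In the next two lemmas we drop time indices from (7). Thus $Y=U+\tau Z$ and $\kappa B=Y-J_\kappa(Y)$. By Gaussian integration by parts, the first equation of (8) says $\mathbb E[ZB]=\delta\tau/\kappa$.

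**Lemma 5.** *For every $U\in L^2$, the system (8) has a unique positive solution. It satisfies $\tau\ge\kappa/\delta$.*

**Proof.** Minimize the strictly convex, lower semicontinuous functional $\mathbb E[\psi_0(B)-UB]$ over $B\in L^2$, subject to

$$\sqrt{\delta(\mathbb EB^2+\lambda)}\le\mathbb E[ZB].$$

A large multiple of a suitable truncation of $Z$ is strictly feasible and has finite cost. Choose $L$ with $\|Z1_{|Z|>L}\|_2\le\sqrt\delta/2$. Every feasible $B$ has $L\,\mathbb E|B|\ge\sqrt\delta\|B\|_2/2$. By Jensen's inequality and superlinearity, the cost is coercive on the feasible set. So there is a unique minimizer, with a Lagrange multiplier $\tau\ge0$, and

$$\psi_0'(B)+\kappa B=U+\tau Z,\qquad\kappa=\tau\sqrt{\delta/(\mathbb EB^2+\lambda)} .$$

If $\tau=0$, then $B$ is independent of $Z$ and is infeasible. Hence $\tau>0$ and the constraint is tight, which is (8).

Conversely, any solution of (8) satisfies these optimality conditions, so it yields the same $B$. Then (8) determines $\nu=\tau/\kappa$. The relation $\psi_0'(B)-U=\kappa(\nu Z-B)$ determines $\kappa$, because $\mathbb E[Z(\nu Z-B)]=\nu(1-\delta)\neq0$. Finally, $\delta\nu^2-\lambda=\mathbb EB^2\ge(\mathbb E[ZB])^2=\delta^2\nu^2$ gives $\nu\ge1/\delta$. ∎

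For the next lemma, choose units with $\rho^2=p$ and normalize inner products as $\langle x,x'\rangle=p^{-1}\sum_jx_jx_j'$. A tuple of vectors *converges* to a tuple of random variables if the empirical law of its coordinates converges in the Wasserstein distance $W_2$. Empirical means of continuous functions of at most quadratic growth then converge too.

**Lemma 6.** *Suppose $(u,v)\to(U,\mathsf V)$ in probability, where $v$ is a finite tuple of vectors. Apply (4) to $u$ with an independent task $(a,V)$, and call the result $(\beta',u')$. Then, in probability,*

$$(\beta',a,v)\to(B,A,\mathsf V),\qquad(u',a,v)\to(J_\kappa(Y),A,\mathsf V).$$

*Here $\tau Z=(\kappa/\delta)A+\sigma Z'$ with $\sigma=\sqrt{\tau^2-\kappa^2/\delta^2}$, and $A,Z'$ are standard Gaussians independent of each other and of $(U,\mathsf V)$.*

**Proof.** Since $a$ is uniform on a sphere, $(u,v,a)\to(U,\mathsf V,A)$. By conditioning and passing to subsequences, we treat these vectors as deterministic. Let $\Pi$ project onto $a^\perp$. Define

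$$\mathcal P(\beta)=\tfrac1p\sum_j\psi_0(\beta_j)-\langle u,\beta\rangle,\qquad\mathcal Q(g)=\tfrac1p\sum_j\psi_0^*(u_j+g_j)-\langle g,a\rangle .$$

With the Fenchel gap $\Gamma(\beta,w)=p^{-1}\sum_j[\psi_0(\beta_j)+\psi_0^*(w_j)-\beta_jw_j]\ge0$, we have

$$\mathcal P(\beta)+\mathcal Q(g)=\Gamma(\beta,u+g)+\langle g,\beta-a\rangle .\tag{10}$$

**Step 1: a candidate solution.** For a standard Gaussian vector $\xi$, put

$$u^\circ=J_\kappa\big(u+\tfrac\kappa\delta a+\sigma\xi\big),\qquad\beta^\circ=\varphi(u^\circ),\qquad x_1^\circ=\beta^\circ-a,\qquad x_2^\circ=u^\circ-u .$$

These are coordinatewise Lipschitz functions of $(u,a,\xi)$, so they converge jointly with $(u,v,a,\xi)$. Let $e_1=\kappa\Pi x_1^\circ$ and $e_2=\Pi x_2^\circ$, so that $e_1+e_2=\sigma\Pi\xi$.

Equations (8) give $\mathbb E[AB]=1$, $\kappa\mathbb E[Z'B]=\sigma\delta$ and $\kappa^2(\mathbb EB^2-1)=\sigma^2\delta$. With $\delta_1=\delta$ and $\delta_2=1-\delta$, it follows that

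$$\langle a,x_1^\circ\rangle\to0,\qquad\langle\xi,e_i\rangle\to\sigma\delta_i,\qquad\|e_i\|^2\to\sigma^2\delta_i,\qquad\langle e_1,e_2\rangle\to0 .\tag{11}$$

Since $0\le\psi_0(\beta_j^\circ)\le\beta_j^\circ u_j^\circ$, the value $\mathcal P(\beta^\circ)$ converges to a constant $\mathcal P^*$. Define the convex functions $f_1(x)=\mathcal P(a+x)-\mathcal P^*$ and $f_2(x)=\mathcal Q(x)+\mathcal P^*$. By (10) and (11), $f_i(x_i^\circ)\to0$.

**Step 2: stability of the candidate.** Fix a realization of $\xi$ along which these limits hold, and numbers $c_p\to\sqrt{\delta_i}$. Suppose a sequence $x$ satisfies

$$c_p\|\Pi x\|\le\langle\xi,\Pi x\rangle+o(1),\qquad f_i(x)\le o(1),$$

and also $\langle a,x\rangle\to0$ if $i=1$. We claim that $\|x-x_i^\circ\|\to0$ and $f_i(x)\to0$.

The hypotheses are convex in $x$ and hold for $x_i^\circ$. By moving $x$ toward $x_i^\circ$, it suffices to treat the case $\|x-x_i^\circ\|\le1$. Equation (10) gives

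$$f_1(x)=\Gamma(a+x,u^\circ)+\langle e_2,\Pi x\rangle+o(1),\qquad f_2(x)=\Gamma(\beta^\circ,u+x)+\kappa^{-1}\langle e_1,\Pi x\rangle+o(1).$$

By (11),

$$\langle e_{3-i},\Pi x\rangle=\sigma\langle\xi,\Pi x\rangle-\langle e_i,\Pi x\rangle\ge(\sigma c_p-\|e_i\|)\|\Pi x\|-o(1)=-o(1).$$

Hence both $f_i(x)$ and its gap term tend to zero.

The $j$th summand of the gap is continuous, convex in $x_j$, and zero only at $x_j=x_{i,j}^\circ$. It is therefore bounded away from zero when $|x_j-x_{i,j}^\circ|\ge\epsilon$ and $u_j^\circ$ lies in a fixed compact set. So the fraction of coordinates with $|x_j-x_{i,j}^\circ|\ge\epsilon$ tends to zero for each $\epsilon>0$. As $\|x-x_i^\circ\|\le1$, this implies $\langle w,x-x_i^\circ\rangle\to0$ for every $W_2$-convergent $w$.

Taking $w=a$ and $w=\xi$, the first hypothesis and (11) give $\limsup\|x\|\le\lim\|x_i^\circ\|$. Taking $w=x_i^\circ$ then proves the claim.

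**Step 3: the true solution.** Put $x_1=\beta'-a$ and $x_2=u'-u$. Then $x_1\in V^\perp$ and $\Pi x_2\in V\cap a^\perp$. These are uniform subspaces of $a^\perp$, of codimensions $n-1$ and $p-n$. Let $S$ be a deterministic closed set, contained in $a^\perp$ if $i=1$. Gordon's inequality applied to $\Pi S$ gives

$$\mathbb P(x_i\in S)\le2\,\mathbb P\big(\exists x\in S:\ c_p\|\Pi x\|\le\langle\xi,\Pi x\rangle\big),\tag{12}$$

where $c_p\to\sqrt{\delta_i}$ in probability.

First take $S=\{f_i\le-\epsilon\}$. Step 2, applied along almost surely convergent subsequences, shows that the right side of (12) tends to zero. By (10), $f_1(x_1)+f_2(x_2)=0$. So there are constants $\epsilon_p\to0$ such that $f_i(x_i)\le\epsilon_p$ with probability tending to one.

Now let $S$ consist of those $x$ with $f_i(x)\le\epsilon_p$ for which the empirical law of $(x,u,a,v)$ is at distance at least $\epsilon$ from the limit law of $(x_i^\circ,u,a,v)$. By Step 2, the right side of (12) again tends to zero. ∎

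**Proof of Theorem 2(a) and (b).** By Lemma 6 and induction, $(\beta_t,a_1,\dots,a_t)\to(B_t,A_1,\dots,A_t)$. Hence

$$r(s,t)\to\mathbb E[B_tA_s]=\frac{\kappa_s}{\delta\tau_s}\mathbb E[B_tZ_s].$$

The variable $B_t$ is Lipschitz in $Z_s$. Each $Y_j$ has a density, so the derivative is almost surely $\tau_sD_s\cdots D_{t-1}(1-D_t)/\kappa_t$. Gaussian integration by parts gives (9). The expectations in (9) telescope when summed over $t$, which proves (b).

For the risk, return to the original units and norms. We have just shown that $\|\beta_t\|=O_P(\rho)$. Gaussian regression gives $y=X\beta^*+\varepsilon$, where $\beta^*=W\theta/(p\gamma+1)$ and $\varepsilon$ is independent of $X$ with entries of variance $\|\theta\|^2/(p\gamma+1)$. Since the rows of $X$ have covariance at least $I_p$, we have $\mathbb E\operatorname{tr}(XX^\top)^{-1}\le n/(p-n-1)$. Thus

$$\mathbb E\rho^2\le\frac{\|\theta\|^2}{p\gamma}\Big(1+\frac n{p-n-1}\Big).$$

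Write $X=\mathbf ZW^\top+\mathbf N$, with latent matrix $\mathbf Z$ and noise matrix $\mathbf N$. Interpolation gives $\mathbf Z(W^\top\hat\beta-\theta)=-\mathbf N\hat\beta$. Standard Gaussian singular value bounds give $\|\mathbf N\|/s_{\min}(\mathbf Z)=O_P(1)$, so $\|W^\top\hat\beta-\theta\|=O_P(\rho)$.

Finally, write $O_s^\top\beta_t=r(s,t)\hat\beta+v$. Condition on the data, the initialization and all pairs $(a_j,V_j)$. The law of $v$ is invariant under separate orthogonal transformations of $\operatorname{row}(X)\cap\hat\beta^\perp$ and $\ker X$. So the conditional mean of $\|W^\top v\|^2$ is at most

$$\frac{dp\gamma\,\|\beta_t\|^2}{\min(n-1,p-n)}=O_P(d/n)\,\|\theta\|^2 .$$

Substitution into $R$ gives $R_s(\beta_t)=\big((1-r(s,t))^2+o_P(1)\big)\|\theta\|^2$. ∎

### A.3 Steady States

For constant $(\kappa,\tau)$, put $\nu=\tau/\kappa$ and divide $Y_t$ by $\tau$. The recursion becomes the Markov chain $Y'=j(Y)+Z$, where $j$ and $h$ are determined by

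$$j(y)+h(y)=y,\qquad h(y)=\varphi(\tau j(y))/\nu .\tag{13}$$

Steady states correspond to invariant laws with finite variance that satisfy

$$\mathbb Eh'(Y)=\delta,\qquad\nu^2\big(\delta-\mathbb Eh(Y)^2\big)=\lambda .\tag{14}$$

Let $\mathcal S$ be the set of all pairs $(j,\pi)$ with the following properties: $j$ is odd, both $j$ and $h=\mathrm{id}-j$ are nondecreasing, and $\pi$ is an invariant law of the chain with finite variance and $\mathbb E_\pi h'=\delta$. We do not require (13).

**Lemma 7.** *The set $\mathcal S$ is compact under locally uniform convergence of $j$ and $W_2$ convergence of $\pi$. On $\mathcal S$ we have $h(4/\delta^2)\ge\delta/2$ and $\mathbb Eh^2\le\delta-c_\delta$, for some $c_\delta>0$. The first bound needs only $\mathbb Eh'\ge\delta$.*

**Proof.** Invariance gives $\mathbb EY^2=\mathbb Ej(Y)^2+1$. Since $hj\ge0$, this implies $\mathbb E[Yh(Y)]\le1$. The density of $Y$ is below $1/2$, so $\mathbb E[h';|h|<\delta/2]\le\delta/2$. Therefore $\mathbb P(|h(Y)|\ge\delta/2)\ge\delta/2$. These two bounds force $h(4/\delta^2)\ge\delta/2$.

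With $L(y)=\cosh(\delta y/2)$, it follows that

$$\mathbb EL(j(y)+Z)\le e^{-\delta^2/8}L(y)+C_\delta .\tag{15}$$

So $\mathbb E_\pi L$ is bounded on $\mathcal S$. The maps $j$ are $1$-Lipschitz. Invariance and the identity $\mathbb Eh'=\mathbb E[Zh(j(Y)+Z)]$ pass to limits. Hence $\mathcal S$ is compact, and $\mathbb Eh^2$ is continuous on it.

It remains to show that $\mathbb Eh^2<\delta$ at each point. Since $Z-h(Y')=j(Y')-j(Y)$,

$$\delta-\mathbb Eh^2=\mathbb E\big[h(Y')(j(Y')-j(Y))\big]=\mathbb E\,\Delta(Y,Y'),\qquad\Delta(y,y')=\int_y^{y'}\big(h(y')-h(x)\big)\,dj(x).$$

The second equality holds because $\int_0^Yh\,dj$ and $\int_0^{Y'}h\,dj$ have the same mean. The function $\Delta$ is continuous and nonnegative, and $(Y,Y')$ has a positive density. If the mean were zero, then $0=\Delta(0,y)+\Delta(y,0)=h(y)j(y)$ for all $y$. By monotonicity, $h\equiv0$ or $j\equiv0$. This contradicts $0<\delta<1$. ∎

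**Proof of Theorem 2(c).** **We first prove existence.** For $\tau,\nu>0$, define $j$ by (13). Then $h(y)\to\infty$ as $y\to\infty$, so (15) holds with a constant that is locally bounded in $(\tau,\nu)$. The chain thus has an invariant law. This law is unique because the transition density is positive. By uniqueness and the moment bound, it is $W_2$-continuous in $(\tau,\nu)$. So the functions

$$f_1=\mathbb Eh'-\delta,\qquad f_2=\nu^2(\delta-\mathbb Eh^2)-\lambda$$

are continuous.

Choose $\nu_1<\nu_2$ with $\delta\nu_1^2<\lambda<c_\delta\nu_2^2$. The following hold uniformly for $\nu\in[\nu_1,\nu_2]$. For small $\tau$, we have $h(4/\delta^2)\le\varphi(4\tau/\delta^2)/\nu_1<\delta/2$, so $f_1<0$ by Lemma 7. As $\tau\to\infty$, we have $|j(y)|\le\psi_0'(\nu_2|y|)/\tau\to0$ and (15) holds uniformly, so $f_1\to1-\delta>0$.

Take a rectangle with these two signs on its $\tau$-sides. On the side $\nu=\nu_1$ we have $f_2<0$. On the side $\nu=\nu_2$, Lemma 7 gives $f_2>0$ wherever $f_1=0$. By compactness, $\tilde f_2=f_2+C(\nu-\nu_1)|f_1|$ is positive on that whole side for large $C$. The Poincaré–Miranda theorem applied to $(f_1,\tilde f_2)$ gives a solution of (14).

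**Next we compute the area.** In any steady state, $\kappa_t$ is constant and the normalized chain $Y_0,Y_1,\dots$ is stationary and ergodic. Given the chain, mark each time $i$ independently with probability $h'(Y_i)$. Let $q_k$ be the probability that $k$ given consecutive times are unmarked. By (9) and stationarity,

$$\delta r_k=q_k-q_{k+1}=\mathbb P(0\text{ is marked and }1,\dots,k\text{ are not}).\tag{16}$$

So $r_k$ is nonincreasing. By the ergodic theorem, $\sum_ih'(Y_i)=\infty$ almost surely, so $q_k\to0$. Hence $\delta\sum_kr_k=q_0=1$. This last step is the return-time formula of Kac (1947). ∎

### A.4 The Rich Regime

We use an elementary overshoot bound. For $x\ge0$, the law of $Z-x$ given $Z>x$ is stochastically dominated by $|Z|$. For $x>0$ the domination is strict, and the law is also dominated by the exponential law of rate $x$. Both statements follow from monotonicity of the density ratios.

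**Proof of Theorem 3.** *(a)* Here $h=(2\alpha^2/\nu)\sinh(\tau j)$, and $\nu\ge1/\delta$ by Lemma 5. The bound $h(4/\delta^2)\ge\delta/2$ therefore forces $\tau\to\infty$ as $\alpha\to0$. For $0<y<y'$,

$$\tau\big(j(y')-j(y)\big)\le\log\big(h(y')/h(y)\big).$$

Take any subsequential limit in $\mathcal S$. The display shows that the limiting $j$ is constant on $\{h>0\}$. So $j$ is the projection onto an interval $[-b/2,b/2]$. Since $\mathbb Eh'=\delta$, we have $0<b<\infty$.

The quantity $r_k=\delta^{-1}\mathbb E[Z_0h(Y_k)]$ is continuous on $\mathcal S$, and the argument for (16) applies to every member of $\mathcal S$. In the limit, time $i$ is marked exactly when $|Y_i|>b/2$. After a mark, the chain restarts from an endpoint of the interval. Hence

$$r_k^*=\mathbb P(N>k),\qquad\mathbb EN=\sum_kr_k^*=1/\delta,$$

where $N=\min\{i\ge1:S_i\notin(0,b)\}$ for a standard Gaussian random walk $S$ started at zero. Since $\mathbb EN$ is strictly increasing in $b$, the limit does not depend on the subsequence.

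Let $\Omega$ be the distance from $S_N$ to $[0,b]$. The overshoot bound gives $\mathbb E\Omega\le1$ and $\mathbb E\Omega^2\le1$. By Wald's identities, $\mathbb ES_N=0$ and

$$1/\delta=\mathbb ES_N^2=\mathbb E[S_N(S_N-b)]=\mathbb E[\Omega(\Omega+b)]\le1+b .$$

Also $b\,\mathbb P(S_N\ge b)\le\mathbb ES_N^+=\mathbb ES_N^-\le1$. Therefore

$$0\le\mathbb P(S_1,\dots,S_k>0)-\mathbb P(N>k)\le\mathbb P(S_N\ge b)\le\frac\delta{1-\delta}.$$

Sparre Andersen's theorem completes the proof of (a).

*(b)* The first claim is Theorem 2(a) with $\bar r(1,1)=1$.

**We first let $\alpha\to0$.** Divide $\psi_0$ by $\log\alpha^{-2}$, which leaves the iterates unchanged. Then $J_\kappa(y)$ converges to the projection of $y$ onto $[-1,1]$, locally uniformly in $y$ and $\kappa>0$. Write (8) as

$$\tau^{-1}\mathbb E[Z(Y-J_\kappa(Y))]=\delta,\qquad\lambda\kappa^2=\delta\tau^2-\mathbb E(Y-J_\kappa(Y))^2 .$$

If the input $U$ converges in $L^2$, these equations converge locally uniformly in $(\kappa,\tau)$ to

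$$\mathbb P(|U+\tau Z|>1)=\delta,\qquad\lambda\kappa^2=\delta\tau^2-\mathbb E(|U+\tau Z|-1)_+^2 .\tag{17}$$

Suppose the limiting input has $|U|\le1$ and $\mathbb P(|U|=1)\le\delta$. The probability in (17) increases strictly in $\tau$, from at most $\delta/2$ to $1$, so it determines $\tau$. The strict overshoot bound then gives a unique $\kappa>0$. Apply the Poincaré–Miranda theorem on a small rectangle around this root, much thinner in $\tau$ than in $\kappa$. Together with the uniqueness in Lemma 5, this shows that the solution of (8) converges to the solution of (17). The output $J_\kappa(Y)$ then converges in $L^2$.

This applies to $U_0=0$ and then to $U_1$. Passing to the limit in $\mathbb E[B_2Z_1]$ gives

$$\bar r(1,2)\to r^*=\frac{\kappa_1}{\delta\kappa_2}\,\mathbb P(|Y_1|<1<|Y_2|),$$

where all quantities now refer to (17).

**Next we let $\delta\to0$.** Define $q$ by $\mathbb P(|Z|>q)=\delta$, so that $q^2\sim2\log(1/\delta)$. Then $\tau_1=1/q$. The exponential overshoot bound gives $\lambda\kappa_1^2=(1-o(1))\delta/q^2$.

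To bound $\tau_2$, evaluate the probability in (17) at $\tau=c/q^2$. The atoms of $U_1$ at $\pm1$ contribute at least $\delta/2$. For the rest, substitute $|Y_1|=1-x/q^2$ and use the Gaussian tail asymptotics and Fatou's lemma. This gives

$$\liminf_{\delta\to0}\frac{\mathbb P(|U_1+\tau Z|>1)}\delta\ge\frac12+\int_0^\infty e^x\,\mathbb P(cZ>x)\,dx=e^{c^2/2}\,\mathbb P(Z<c).$$

At $c=0.8$ the right side exceeds $1.08$. So $\tau_2\le0.8/q^2$ for small $\delta$. Since $\lambda\kappa_2^2\le\delta\tau_2^2$, we obtain $\kappa_1/\kappa_2\ge(1-o(1))q/0.8$. Finally,

$$\mathbb P(|Y_1|<1<|Y_2|)=\delta-\delta\big(\tfrac12+\mathbb P(\tau_2Z>2)\big)=\big(\tfrac12-o(1)\big)\delta .$$

Hence $r^*\ge(1-o(1))q/1.6$, and $(r^*-1)^2\ge\frac34\log(1/\delta)$ for small $\delta$. Theorem 2(a) now gives the claim for all sufficiently small $\alpha$. ∎

## References

N. Anguita, F. Locatello, A. Saxe, M. Mondelli, F. Mancini, S. Lippl, and C. Dominé. A theory of how pretraining shapes inductive bias in fine-tuning. arXiv:2602.20062, 2026.

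M. Benna and S. Fusi. Computational principles of synaptic memory consolidation. *Nature Neuroscience*, 2016.

S. Ganguli, D. Huh, and H. Sompolinsky. Memory traces in dynamical systems. *PNAS*, 2008.

D. Goldfarb and P. Hand. Analysis of catastrophic forgetting for random orthogonal transformation tasks in the overparameterized regime. *AISTATS*, 2023.

D. Goldfarb and P. Hand. Analysis of overparameterization in continual learning under a linear model. arXiv:2502.10442, 2025.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

J. Graldi, A. Breccia, G. Lanzillotta, T. Hofmann, and L. Noci. The importance of being lazy: Scaling limits of continual learning. *ICML*, 2025.

S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

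T. Hastie, A. Montanari, S. Rosset, and R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.

G. Ilharco et al. Editing models with task arithmetic. *ICLR*, 2023.

H. Jaeger. Short term memory in echo state networks. GMD Report 152, 2002.

M. Kac. On the notion of recurrence in discrete stochastic processes. *Bulletin of the AMS*, 1947.

G. Karpel, E. Moroshko, R. Levinstein, R. Meir, D. Soudry, and I. Evron. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844, 2026a.

G. Karpel, I. Evron, R. Meir, and D. Soudry. Continual classification beyond the kernel regime: Harnessing the sparsity bias of L2 regularization in diagonal linear networks. arXiv:2611.06759, 2026b.

S. Lahiri and S. Ganguli. A memory frontier for complex synapses. *NeurIPS*, 2013.

S. Lin, P. Ju, Y. Liang, and N. Shroff. Theory on forgetting and generalization of continual learning. *ICML*, 2023.

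M. Schliserman, G. Buzaglo, I. Evron, and D. Soudry. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559, 2026.

E. Sparre Andersen. On the fluctuations of sums of random variables II. *Mathematica Scandinavica*, 1954.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

B. Woodworth, S. Gunasekar, J. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, and N. Srebro. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
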